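\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dN}{d_{\mathcal{N}}}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\dom}{dom}
\newenvironment{property}[1]{\begin{quote}\emph{#1.}}{\end{quote}}

\title{Robust Hierarchical Clustering for Directed Networks:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Carlsson, M\'emoli, and Segarra that an admissible hierarchical clustering method for directed networks is robust (excisive, linear scale preserving, and stable) if and only if it is representable. As stated, one implication is false. Representability requires the dissimilarities of the representers to be bounded above and bounded away from zero, and three-node examples show that robustness guarantees neither bound. We replace the two bounds by one weaker condition, star-shapedness, and prove the resulting characterization of all robust admissible methods in four short steps that use only the definitions. The valid implication of the original theorem is a special case, with the same stability constant. We also identify the exact extra hypothesis under which the other implication holds.
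\end{abstract}

\section{Introduction}

Hierarchical clustering describes a dataset by a family of partitions that coarsen as a resolution parameter grows. When the data form a directed network, two nodes can be close in one direction and distant in the other, and there are many reasonable ways to decide when they should merge. Axioms offer a way to organize these choices.

Carlsson, M\'emoli, Ribeiro, and Segarra \cite{CMRS18} singled out the \emph{admissible} methods by means of two axioms. Carlsson, M\'emoli, and Segarra \cite{CMS} call a method \emph{robust} if it is excisive, linear scale preserving, and stable. They call it \emph{representable} if it is generated by a collection of test networks whose dissimilarities all lie in one compact subinterval of $(0,\infty)$. Their main theorem \cite[Section 5]{CMS} asserts that the two notions coincide for admissible methods.\footnote{All references to \cite{CMS} are to the arXiv version of August 2021.}

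That statement cannot be proved as it stands, because \emph{robustness does not imply representability in this sense}. The argument in \cite[Appendix A.2]{CMS} builds a generating collection but does not check the bounds on its dissimilarities, and in general no generating collection satisfies them. In this paper we give a short proof of a corrected statement, which covers the same class of robust methods and contains the valid half of the original.

\medskip\noindent{\bf Contributions.}
There are three.\\
i) We prove that an admissible method is robust if and only if it is generated by a star-shaped collection of representers, with no loss in the stability constant in either direction.\\
ii) We show that the admissible methods that are representable in the sense of \cite{CMS} are exactly the robust ones that are also saturated, that is, insensitive to the precise values of extreme dissimilarities.\\
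iii) We exhibit two robust admissible methods that are not representable, one for each of the two bounds.

\medskip\noindent{\bf Related work.}
The equivalence of excisiveness and representability originates with Carlsson and M\'emoli \cite{CM13}, for flat clustering of metric spaces. Two ideas used below come from that work: clusters can serve as representers, and a copy of a representer cannot straddle two clusters. These ideas were carried over to hierarchical clustering of networks in \cite{CMRS16,CMS}, and we also take from \cite{CMS} the idea of pushing representers along a correspondence. The use of \emph{all} single-cluster objects as representers appears for unweighted graphs in M\'emoli and Pinto \cite[Section 4]{MP} and Agdur \cite[Lemma 4.3]{Ag}; our Step 3 is a weighted form of that argument. Studying a monotone homogeneous function through its unit sublevel set, and relating its Lipschitz continuity to star-shapedness, are classical in the theory of gauges; see, e.g., \cite{Ru}. We know of no earlier counterexample to the theorem of \cite{CMS} and no earlier correction.

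Our proof is simpler than that of \cite{CMS}, the only one we know for this characterization, in two respects:
\begin{itemize}
\item[-] All three robustness properties are read off one formula, \eqref{eq:linked}. The factorization through single linkage, the stability theorem for single linkage \cite{CM10}, and the selection of optimal maps (which need not exist for an infinite collection) are not needed.
\item[-] The converse uses a single number attached to each network, the height of its dendrogram. The networks of height at most one reproduce the output ultrametric before any chains are formed, and stability enters through one inequality between heights.
\end{itemize}

\noindent{\bf Paper outline.}
Sections \ref{sec:prelim}--\ref{sec:rep} contain the definitions. The theorem is stated in Section \ref{sec:main} and proved in Appendix \ref{app}. The counterexamples are in Section \ref{sec:examples}. None of the proofs relies on a result from the literature.

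\section{Preliminaries}\label{sec:prelim}

A \emph{network} $N=(X,A_X)$ consists of a finite nonempty set $X$ and a function $A_X:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. For $\alpha>0$ we write $\alpha*N=(X,\alpha A_X)$, and $N|_B$ is the restriction of $N$ to $B\subseteq X$. A \emph{hierarchical clustering method} $\cH$ assigns to each network an ultrametric space $\cH(N)=(X,u_X)$ on the same nodes. The \emph{clusters at resolution $\delta$} are the classes of the equivalence relation $u_X(x,x')\le\delta$. The \emph{height}
\[
h(N):=\max_{x,x'\in X}u_X(x,x')
\]
is the least resolution at which $X$ is a single cluster.

\subsection{Admissible hierarchical clustering methods}

A map $\phi:X\to Y$ between networks is \emph{dissimilarity reducing} if $A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ for all $x,x'$. A method is \emph{admissible} if it obeys the following axioms \cite{CMRS18}.

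\begin{property}{(A1) Axiom of Value}
If $X=\{x,x'\}$, then $u_X(x,x')=\max\big(A_X(x,x'),A_X(x',x)\big)$.
\end{property}
\begin{property}{(A2) Axiom of Transformation}
If $\phi:X\to Y$ is dissimilarity reducing, then $u_Y(\phi(x),\phi(x'))\le u_X(x,x')$ for all $x,x'$.
\end{property}
Applied to the inclusion of a two-node subnetwork, the axioms give, in every network,
\begin{equation}\label{eq:pair}
u_X(x,x')\le\max\big(A_X(x,x'),A_X(x',x)\big).
\end{equation}

\section{Robust hierarchical clustering methods}\label{sec:robust}

A \emph{correspondence} between networks $N_X$ and $N_Y$ is a set $R\subseteq X\times Y$ that projects onto both factors. Its \emph{distortion} is the maximum of $|A_X(x,x')-A_Y(y,y')|$ over $(x,y),(x',y')\in R$. The distance $\dN(N_X,N_Y)$ is half the least distortion of a correspondence. Since every pair of nodes in either network corresponds to some pair in the other,
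\begin{equation}\label{eq:diam}
|\max A_X-\max A_Y|\le 2\,\dN(N_X,N_Y).
\end{equation}
As in \cite{CMS}, a method is \emph{robust} if it has the next three properties.

\begin{property}{(P1) Excisiveness}
$\cH(N|_B)=\cH(N)|_B$ whenever $B$ is a cluster of $N$ at some resolution $\delta>0$.
\end{property}
\begin{property}{(P2) Linear Scale Preservation}
$\cH(\alpha*N)=\alpha*\cH(N)$ for all $N$ and all $\alpha>0$.
\end{property}
\begin{property}{(P3) Stability}
There is a finite $L$ such that $\dN(\cH(N_X),\cH(N_Y))\le L\,\dN(N_X,N_Y)$ for all $N_X,N_Y$.
\end{property}
Nothing is lost by taking $L\ge1$ in (P3).

\section{Representability}\label{sec:rep}

A \emph{representer} $\omega=(X_\omega,A_\omega)$ is a finite set of at least two nodes with a positive function $A_\omega$ defined on some set $\dom(A_\omega)$ of ordered pairs of distinct nodes.\footnote{Diagonal pairs play no role in the construction of \cite{CMS}, and a one-node representer cannot join distinct nodes, so we omit both.} It is \emph{weakly connected} if these pairs, with directions ignored, form a connected graph on $X_\omega$. In particular, every network with at least two nodes is a weakly connected representer.

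Fix a nonempty collection $\Omega$ of representers and a network $N=(X,A_X)$. For $t>0$, a \emph{$t$-map} from $\omega$ to $N$ is a map $\phi:X_\omega\to X$ such that
\[
A_X(\phi(z),\phi(z'))\le t\,A_\omega(z,z')\qquad\text{for all }(z,z')\in\dom(A_\omega).
\]
In the language of \cite{CMS}, its expansion constant is at most $t$. A \emph{$t$-patch} of $N$ is the image of a $t$-map from a member of $\Omega$. The definition of $\cH^\Omega(N)=(X,u^\Omega_X)$ in \cite{CMS} then reads
\begin{equation}\label{eq:def}
\begin{aligned}
\lambda^\Omega_X(x,x')&:=\inf\{t>0 : \text{some $t$-patch contains $x$ and $x'$}\},\\
u^\Omega_X(x,x')&:=\min_{x=x_0,\dots,x_l=x'}\ \max_i\ \lambda_X^\Omega(x_i,x_{i+1}).
\end{aligned}
\end{equation}
We say that $\Omega$ \emph{generates} a method $\cH$ if $\cH(N)=\cH^\Omega(N)$ for all $N$.

Call two nodes \emph{$t$-linked} if they are joined by a chain in which any two consecutive nodes share a $t$-patch. A $t$-patch remains one when $t$ increases. Hence $x$ and $x'$ are $t$-linked for every $t>u_X^\Omega(x,x')$ and for no $t<u_X^\Omega(x,x')$, so that
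\begin{equation}\label{eq:linked}
u^\Omega_X(x,x')=\inf\{t>0 : \text{$x$ and $x'$ are $t$-linked}\}.
\end{equation}

Let $\sep(\Omega)$ be the infimum of all dissimilarities occurring in members of $\Omega$, and call $\Omega$ \emph{uniformly bounded} if their supremum is finite. The notion used in \cite{CMS} is the following.

\begin{property}{(P4) Representability}
$\cH$ is generated by a uniformly bounded collection $\Omega$ of weakly connected representers with $\sep(\Omega)>0$.
\end{property}

\subsection{Star-shaped collections and saturation}

For $L\ge1$, we call $\Omega$ \emph{$L$-star-shaped} if for all $\omega\in\Omega$ and $\eta>0$ there is $\omega'\in\Omega$, with the same nodes and domain as $\omega$, such that
\begin{equation}\label{eq:star}
A_\omega+\eta\le(1+L\eta)\,A_{\omega'}\qquad\text{on }\dom(A_\omega).
\end{equation}
We call it \emph{star-shaped} if this holds for some $L\ge1$. To explain the name, note that $(A_\omega+\eta)/(1+L\eta)$ traces the segment from $A_\omega$ toward the constant $1/L$. Any collection becomes $L$-star-shaped once these segments are added to it. Taking $\omega'=\omega$ shows that
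\begin{equation}\label{eq:sep}
\sep(\Omega)\ge 1/L\quad\Longrightarrow\quad\text{$\Omega$ is $L$-star-shaped}.
\end{equation}

One more property is needed to describe (P4) exactly. To \emph{clip} a network to $[s,M]$ is to replace each off-diagonal dissimilarity $a$ by $\min(\max(a,s),M)$.

\begin{property}{(P5) Saturation}
There are $0<s<M<\infty$ such that clipping a network to $[s,M]$ never changes its clusters at resolution $1$.
\end{property}

\section{A generative model for robust hierarchical clustering methods}\label{sec:main}

The corrected characterization is part (b) below.

\begin{theorem}\label{thm:main}
Let $\cH$ be an admissible hierarchical clustering method.
\begin{itemize}
\item[(a)] $\cH$ satisfies (P1) and (P2) if and only if it is generated by a collection of weakly connected representers.
\item[(b)] $\cH$ is robust if and only if it is generated by a star-shaped collection of weakly connected representers. More precisely, for each $L\ge1$, it is robust with stability constant $L$ if and only if the collection can be chosen $L$-star-shaped.
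\item[(c)] $\cH$ is representable (P4) if and only if it is robust and saturated (P5). If $\Omega$ is as in (P4), then (P3) holds with $L=1/\sep(\Omega)$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app}. In one direction, patches scale with the network, stay inside clusters, and survive perturbations. In the other, the networks of height at most one generate the method.

Part (a) includes what the converse argument of \cite{CMS} actually establishes. Part (c) includes the implication from representability to robustness, with the constant obtained in \cite{CMS}. The next section shows that (P5) cannot be dropped from (c), and that neither bound in (P4) can be imposed in (b).

\section{Illustration: three-node counterexamples}\label{sec:examples}

For $0<a\le b$, let $T(a,b)$ be the network on $\mathbb{Z}/3$ whose \emph{forward} links $(i,i+1)$ have dissimilarity $a$ and whose \emph{backward} links $(i+1,i)$ have dissimilarity $b$. The experiment in \cite{CMS} uses the representer $T(1,3)$. We use a curve of such triangles. Let $m$ be the harmonic, arithmetic, or geometric mean, and put
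\[
\Omega_m:=\{T(p,q) : 0<p\le q,\ m(p,q)=1\},\qquad \cH_m:=\cH^{\Omega_m}.
\]

\begin{proposition}\label{prop:examples}
Each $\cH_m$ is an admissible method that satisfies (P1) and (P2). Moreover:
\begin{itemize}
\item[(i)] for the harmonic mean, $\cH_m$ is robust, but no uniformly bounded collection generates it;
\item[(ii)] for the arithmetic mean, $\cH_m$ is robust, but no collection $\Omega$ with $\sep(\Omega)>0$ generates it;
\item[(iii)] for the geometric mean, $\cH_m$ is not stable.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Admissibility.} The function \eqref{eq:linked} is finite and symmetric and vanishes on the diagonal. Concatenating chains gives the strong triangle inequality. Every $T(p,q)\in\Omega_m$ has $p\le1$, so a nonconstant $t$-map sends its forward cycle to a nonconstant closed walk whose links all have dissimilarity at most $t$. Thus $t\ge\min_{x\ne x'}A_X(x,x')$, and the output is positive off the diagonal. In a two-node network the walk uses both links, so $t$ is at least the larger dissimilarity, and $T(1,1)\in\Omega_m$ attains this value. This proves (A1). Dissimilarity reducing maps send $t$-patches to $t$-patches, which proves (A2). Theorem \ref{thm:main}(a) now gives (P1) and (P2).

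\emph{Output on a triangle.} We claim that
\begin{equation}\label{eq:mean}
\text{in $\cH_m(T(a,b))$, any two distinct nodes are at distance $m(a,b)$.}
\end{equation}
Consider a nonconstant $t$-map from $T(p,q)\in\Omega_m$ to $T(a,b)$. If it sends some forward link to a backward link, then $t\ge tp\ge b\ge m(a,b)$. Otherwise its three steps around the forward cycle lie in $\{0,1\}$ and sum to $0$ modulo $3$, so it is a rotation. Then $a\le tp$ and $b\le tq$, and again $m(a,b)\le t\,m(p,q)=t$. For $t=m(a,b)$, the identity is a $t$-map from $T(a/t,b/t)\in\Omega_m$. This proves \eqref{eq:mean}.

(i) Here $1=2pq/(p+q)<2p$, so $\sep(\Omega_m)\ge1/2$, and $\cH_m$ is robust by \eqref{eq:sep} and Theorem \ref{thm:main}(b). Suppose it is generated by a collection whose dissimilarities are at most $M$, where $M\ge1$. For $b>2M$ and $t\le2$, no $t$-map from that collection to $T(1,b)$ can send a pair in its representer's domain to a backward link. So for $t\le2$ the $t$-patches of $T(1,b)$ are the same for all $b>2M$. By \eqref{eq:mean} the output distance is $2b/(1+b)$. As this is less than $2$, formula \eqref{eq:linked} forces it to be constant for $b>2M$, which it is not.

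(ii) The relation $p+q=2$ is preserved by $(p,q)\mapsto(p+\eta,q+\eta)/(1+\eta)$. So $\Omega_m$ is $1$-star-shaped and $\cH_m$ is robust. Suppose it is generated by a collection whose dissimilarities are at least $s$, where $0<s\le1$. For $a\le s/2$ and $t\ge1/2$, the forward links of $T(a,1)$ place no constraint on a $t$-map from that collection. So for $t\ge1/2$ the $t$-patches of $T(a,1)$ are the same for all $a\le s/2$. The output distance is $(1+a)/2$. As this exceeds $1/2$, formula \eqref{eq:linked} forces it to be constant for $a\le s/2$, which it is not.

(iii) For $b\ge4$ we have $\dN(T(1,b),T(4,b))\le3/2$, while the heights of these networks are $\sqrt b$ and $2\sqrt b$. By \eqref{eq:diam}, the distance between the outputs is unbounded.
\end{proof}

Each of (i) and (ii) refutes the implication from robustness to (P4) stated in \cite{CMS}. Item (iii) shows that simply deleting both bounds from (P4) would not repair the theorem, since the opposite implication would then fail.

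\section{Conclusion}

Among admissible methods, collections of representers generate exactly the excisive and linear scale preserving ones. Star-shaped collections generate exactly the robust ones, and the collections allowed in \cite{CMS} generate exactly the robust and saturated ones. The three classical means, applied to a directed triangle, show that these three classes are distinct.

\appendix
\section{Relegated proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:main}(a) and (b)}

In Steps 1 and 2, the admissible method $\cH$ is generated by $\Omega$, so its output is given by \eqref{eq:linked}.

\medskip\noindent\emph{Step 1: (P2) and (P1) hold.}
The $t$-patches of $N$ are the $\alpha t$-patches of $\alpha*N$, which gives (P2). Let $B$ be a cluster of $N$ at resolution $\delta$. As $X$ is finite, $B$ is still a cluster at some resolution $\gamma>\delta$. Any two nodes of a $t$-patch satisfy $u_X\le t$, so for $t\le\gamma$ a $t$-patch that meets $B$ lies in $B$. For such $t$, two nodes of $B$ are therefore $t$-linked in $N$ if and only if they are $t$-linked in $N|_B$. Since they are $\gamma$-linked in $N$, the two infima in \eqref{eq:linked} agree. This is (P1).

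\medskip\noindent\emph{Step 2: if $\Omega$ is $L$-star-shaped, then (P3) holds with constant $L$.}
Let $\varepsilon>2\dN(N_X,N_Y)$, and let $R$ be a correspondence of distortion at most $\varepsilon$. By symmetry, and since $\varepsilon$ is arbitrary, it suffices to show that
\[
u_Y(y,y')\le u_X(x,x')+L\varepsilon\qquad\text{for all }(x,y),(x',y')\in R.
\]
If $x=x'$, then \eqref{eq:pair} gives $u_Y(y,y')\le\varepsilon\le L\varepsilon$. Otherwise choose $g:X\to Y$ with graph contained in $R$, $g(x)=y$, and $g(x')=y'$. Given a $t$-map $\phi$ from $\omega\in\Omega$ to $N_X$, take $\omega'$ as in \eqref{eq:star} with $\eta=\varepsilon/t$. On $\dom(A_\omega)$,
\[
A_Y\big(g\phi(z),g\phi(z')\big)\le t\,A_\omega(z,z')+\varepsilon\le(t+L\varepsilon)\,A_{\omega'}(z,z').
\]
So $g$ sends $t$-patches to $(t+L\varepsilon)$-patches, and \eqref{eq:linked} gives the required inequality.

\medskip
In Steps 3 and 4, the admissible method $\cH$ satisfies (P1) and (P2), and
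\[
\Omega_\cH:=\{\text{networks $\omega$ with at least two nodes and $h(\omega)\le1$}\}.
\]
This is a nonempty collection of weakly connected representers.

\medskip\noindent\emph{Step 3: $\Omega_\cH$ generates $\cH$.}
Let $x\ne x'$ be nodes of $N$, and let $\delta=u_X(x,x')$. A $t$-map from $\omega\in\Omega_\cH$ is a dissimilarity reducing map from $t*\omega$. If its image contains $x$ and $x'$, then $\delta\le h(t*\omega)\le t$ by (A2) and (P2). On the other hand, let $B$ be the cluster at resolution $\delta$ that contains $x$ and $x'$. By (P1) and (P2), $\delta^{-1}*(N|_B)\in\Omega_\cH$, so $B$ is a $\delta$-patch. Hence $\lambda_X^{\Omega_\cH}=u_X$. This is already an ultrametric, so minimizing over chains in \eqref{eq:def} leaves it unchanged.

\medskip\noindent\emph{Step 4: if (P3) holds with constant $L\ge1$, then $\Omega_\cH$ is $L$-star-shaped.}
Let $\omega\in\Omega_\cH$, and form $\omega_\eta$ by adding $\eta>0$ to every off-diagonal dissimilarity. The identity correspondence shows that $2\dN(\omega,\omega_\eta)\le\eta$. By (P3), and \eqref{eq:diam} applied to the outputs,
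\[
h(\omega_\eta)\le h(\omega)+L\eta\le1+L\eta.
\]
By (P2), $\omega':=(1+L\eta)^{-1}*\omega_\eta$ lies in $\Omega_\cH$, and it satisfies \eqref{eq:star} with equality.

\medskip
Steps 1 and 3 prove (a). Together with Steps 2 and 4, they prove (b). \qed

\subsection{Proof of Theorem \ref{thm:main}(c)}

Let $\Omega$ be as in (P4), with $s=\sep(\Omega)$ and all dissimilarities at most $M_0$. Any map from a member of $\Omega$ onto the two-node network with unit dissimilarities is a $(1/s)$-map, so $1/s\ge1$ by (A1). By \eqref{eq:sep} and part (b), $\cH$ is robust with $L=1/s$. For $1\le t\le2$, every threshold $tA_\omega(z,z')$ lies in $[s,3M_0)$, so clipping a network to $[s,3M_0]$ does not change its $t$-patches. Two nodes share a cluster at resolution $1$ exactly when they are $t$-linked for all $t\in(1,2]$. This gives (P5).

Conversely, let $\cH$ be robust and satisfy (P5) with $[s,M]$. Property (P5) persists when $M$ is increased, because clipping to the larger interval and then to $[s,M]$ is the same as clipping to $[s,M]$. So assume $M>1$. For $\omega\in\Omega_\cH$, form a representer $\hat\omega$ by leaving undefined the dissimilarities that are at least $M$ and raising to $s$ those below $s$. All dissimilarities of $\hat\omega$ lie in $[s,M)$.

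Each $\hat\omega$ is weakly connected. Otherwise the nodes of $\omega$ split into two nonempty parts with all dissimilarities between them at least $M$. Collapsing the parts is then a dissimilarity reducing map onto the two-node network with both dissimilarities $M$. By (A1) and (A2), $h(\omega)\ge M>1$, a contradiction.

By Step 3, it remains to check that $\{\hat\omega:\omega\in\Omega_\cH\}$ and $\Omega_\cH$ have the same $t$-patches in every network $N$. Every $t$-map from $\omega$ is a $t$-map from $\hat\omega$. Given a $t$-map $\phi$ from $\hat\omega$ to $N$, complete $\hat\omega$ to a network $\tilde\omega$ by giving each undefined off-diagonal pair the value $\max(M,\,t^{-1}\max A_X)$. Then $\phi$ is a $t$-map from $\tilde\omega$. Since $\tilde\omega$ and $\omega$ have the same clipping, (P5) gives $\tilde\omega\in\Omega_\cH$. Hence (P4) holds. \qed

\begin{thebibliography}{9}

\bibitem{Ag} V. Agdur, \emph{A classification of well-behaved graph clustering schemes}, arXiv:2404.03332, version of April 2024.

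\bibitem{CM10} G. Carlsson and F. M\'emoli, \emph{Characterization, stability and convergence of hierarchical clustering methods}, J. Mach. Learn. Res., 11 (2010), pp.~1425--1470.

\bibitem{CM13} G. Carlsson and F. M\'emoli, \emph{Classifying clustering schemes}, Found. Comput. Math., 13 (2013), pp.~221--252; arXiv:1011.5270.

\bibitem{CMRS16} G. Carlsson, F. M\'emoli, A. Ribeiro, and S. Segarra, \emph{Excisive hierarchical clustering methods for network data}, arXiv:1607.06339, 2016.

\bibitem{CMRS18} G. Carlsson, F. M\'emoli, A. Ribeiro, and S. Segarra, \emph{Hierarchical clustering of asymmetric networks}, Adv. Data Anal. Classif., 12 (2018), pp.~65--105; arXiv:1607.06294.

\bibitem{CMS} G. Carlsson, F. M\'emoli, and S. Segarra, \emph{Robust hierarchical clustering for directed networks: An axiomatic approach}, arXiv:2108.07247, 2021.

\bibitem{MP} F. M\'emoli and G. V. F. Pinto, \emph{Motivic clustering schemes for directed graphs}, arXiv:2001.00278, 2020.

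\bibitem{Ru} A. Rubinov, \emph{Abstract Convexity and Global Optimization}, Kluwer, Dordrecht, 2000.

\end{thebibliography}

\end{document}
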